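# Trained shallow networks converge to Gaussian processes beyond the stability threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks trained with small steps converge to the Gaussian process of the neural tangent kernel. The known proofs compare the network with its linearization, which diverges once the step size exceeds $2/\lambda_1$, where $\lambda_1$ is the top eigenvalue of the kernel. We show that the Gaussian limit persists well beyond this point, and we locate where it ends.

Consider a shallow network of width $n$ with analytic activation, trained on a finite dataset with step size $(2+\varepsilon)/\lambda_1$, where $\varepsilon=\kappa/\log n$. The loss climbs to order $n/\log^2n$ before it decreases to zero. For bounded outer weights and every $\kappa<\pi^2$, the trained network nevertheless converges to the same Gaussian process as under gradient flow. The constant $\pi^2$ depends on neither the data nor the activation, and it is optimal: for $\kappa>\pi^2$ we give models whose predictions have size $n^{(1-\pi^2/\kappa)/2+o(1)}$. For Gaussian outer weights we prove convergence when $\kappa$ is small.

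## 1 Introduction

Gaussian processes are among the few tractable descriptions of overparameterized neural networks. A randomly initialized network converges to one as its width grows [2]. Under gradient flow it stays close to its linearization, whose dynamics are governed by the neural tangent kernel (NTK), and so it is still asymptotically Gaussian after training [3, 4].

Mosig García, Agazzi and Trevisan [1] made this quantitative for shallow networks. A stated aim of their work is to understand how width and training hyperparameters determine the validity of the approximation, and they ask where the boundary of the NTK regime lies. Their proof has two halves: the network is close to its linearization, and the linearization is close to the Gaussian process. This raises the question of whether the Gaussian description can hold where the linearized one fails.

The step size gives a precise form to this question. Above $2/\lambda_1$ the linearized network diverges. The network itself may instead undergo a *catapult* [9], in which the loss grows exponentially, the kernel shrinks, and training then converges. During a catapult the outputs are far larger than their Gaussian fluctuations, so there is no evident reason for those fluctuations to survive.

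### 1.1 Our contributions

Write the step size as $\eta=(2+\varepsilon)/\lambda_1$. Let $f_\infty$ be the network at the end of gradient descent, and let $f^{\rm ntk}$ be the asymptotically Gaussian predictor given by kernel regression from the same initialization.

Theorem 3.2 describes the catapult for a nonlinear network on a general dataset. For bounded outer weights, $n^{-1/2}\log^2n\le\varepsilon=O(1/\log n)$ and every $\kappa'<\pi^2$, it gives
$$\sup_x|f_\infty(x)-f^{\rm ntk}(x)|=O_{\mathbb P}\Big(\varepsilon+\sqrt n\,e^{-\kappa'/(2\varepsilon)}\Big)$$
on compact sets of test points. Theorem 3.4 shows that the exponent cannot be improved. The Gaussian limit therefore extends up to
$$\eta\lambda_1=2+\frac{\pi^2+o(1)}{\log n},$$
and in general no further.

### 1.2 Related work

Rates for the Gaussian approximation at initialization were obtained in [5, 6], and for general architectures in [7]. During training, [4] treats gradient descent with steps below $2/(\lambda_{\min}+\lambda_{\max})$, and [1] treats gradient flow in Wasserstein distance up to times polynomial in the width. More recently, [8] gave rates for general architectures over a fixed number of steps or a fixed training time. None of these results reaches a catapult, which here takes about $\log^2 n$ unstable steps to develop.

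Catapults were discovered in [9] and analysed there for linear networks. Later work covers quadratic and homogeneous models [10, 11] and stochastic gradients [12]. The planar system that drives a small catapult is the self-stabilization mechanism of [13]. A normal form for one residual is proved in [14], and the reflection of the sharpness across the threshold is computed for a two-factor model in [15]. These works do not determine the law of the predictions of a wide nonlinear network.

Three of our tools have earlier origins. Cancellations due to the sign symmetry of the outer weights appear in [16, 17]. Bounding a periodic function through its analytic continuation along a separatrix is the classical method for exponentially small splitting [18, 19]. Passing from one example to most members of an analytic family follows an idea used in small divisor problems [20].

### 1.3 Structure of the paper

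Section 2 fixes the notation. Section 3 states the results and sketches the proofs, and Section 4 discusses their limitations. Appendices A–E contain the full proofs.

## 2 Notation

We write $|\cdot|$ for Euclidean and operator norms. For complex vectors, dot products and transposes involve no conjugation. The notation $X_n=O_{\mathbb P}(r_n)$ means that $X_n/r_n$ is tight.

### 2.1 Shallow networks and their Gaussian process

A neuron is a pair $\theta=(a,w)\in\mathbb R\times\mathbb R^d$. The network of width $n$ is
$$f(x)=\frac1{\sqrt n}\sum_{j=1}^n\varphi_x(\theta^j),\qquad \varphi_x(\theta)=a\,\Phi(w\cdot x).$$
This is the model of [1], with the factor $d^{-1/2}$ absorbed into $x$. At initialization the neurons are i.i.d. with law $\mu_*$. Let $G$ be the centered Gaussian process with covariance $\mathbb E[\varphi_x\varphi_{x'}]$.

### 2.2 Training and kernels

Let $\mathcal X=(x_1,\dots,x_m)$ and $y\in\mathbb R^m$ be the data. Put $\varphi=(\varphi_{x_1},\dots,\varphi_{x_m})$, and let $V(\theta)$ be the matrix with columns $\nabla\varphi_{x_i}(\theta)$. Gradient descent on $\mathcal R=\frac12|f(\mathcal X)-y|^2$ reads
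$$\theta^j_{k+1}=\theta^j_k-\eta V(\theta^j_k)u_k,\qquad u_k=\frac{f_k(\mathcal X)-y}{\sqrt n}.$$
The loss at step $k$ is $\mathcal R_k=\frac n2|u_k|^2$, and the empirical kernel is $K_k=\frac1n\sum_j(V^\top V)(\theta^j_k)$.

The limiting kernel is $\Theta(x,x')=\mathbb E[\nabla\varphi_x\cdot\nabla\varphi_{x'}]$. The matrix $\Theta=\Theta(\mathcal X,\mathcal X)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. With $c_x=\Theta^{-1}\Theta(\mathcal X,x)$, define
$$f^{\rm ntk}(x)=f_0(x)+c_x\cdot(y-f_0(\mathcal X)),\qquad G_\infty(x)=G(x)+c_x\cdot(y-G(\mathcal X)).$$
Thus $G_\infty$ is the process $G_t$ of [1] at $t=\infty$. Finally, for a unit top eigenvector $\mathbf e$ of $\Theta$, put
$$\psi=\mathbf e\cdot\varphi,\qquad W=\nabla^2\psi\,\nabla\psi,\qquad \beta=(2/\lambda_1)^3\,\mathbb E[W\cdot W].$$

## 3 Assumptions and main results

**Assumption 1.** The law $\mu_*$ is invariant under $\iota(a,w)=(-a,w)$, and one of the following holds.

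- (B) The weight $a$ is bounded, and $w$ has finite moments of all orders.
- (G) The pair $(a,w)$ is standard Gaussian.

**Assumption 2.** The activation $\Phi$ is real on $\mathbb R$ and holomorphic on a horizontal strip around $\mathbb R$. If $w$ is unbounded, then $\Phi$ is bounded on that strip.

**Assumption 3.** The matrix $\Theta$ is positive definite, $\lambda_1$ is simple, $\mathbb E\psi^2>0$ and $\beta>0$.

*Remark 3.1.* Case (B) includes uniform initialization, and also Gaussian inner weights with random signs as outer weights. Assumption 2 holds for the sigmoid, the hyperbolic tangent, and the Gaussian and sine activations.

Write $\psi=a\psi_0(w)$. The first coordinate of $W$ is $a|\nabla\psi_0|^2$. So, for Gaussian or uniform weights, the last two conditions of Assumption 3 only ask that $\psi_0$ be nonconstant. Positivity of $\Theta$ holds very generally [22], and $\lambda_1$ is simple whenever $\Theta$ has positive entries.

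**Theorem 3.2.** *Let Assumptions 1–3 hold and let $\mathcal T\subset\mathbb R^d$ be compact. Let $\eta=(2+\varepsilon)/\lambda_1$, where $\varepsilon=\varepsilon_n$ satisfies*
$$\frac{\log^2n}{\sqrt n}\le\varepsilon\le\frac{\kappa}{\log n}.$$
*In case (B) the constant $\kappa$ is arbitrary. In case (G) assume $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $\Phi,\mathcal X,\mathcal T$.*

1. *With probability tending to one, gradient descent converges and $f_\infty(\mathcal X)=y$. Moreover, in probability,*
$$\frac{\max_k\mathcal R_k}{n\varepsilon^2}\to\frac1{2\beta},\qquad \frac{2-\eta\lambda_{\max}(K_\infty)}{\varepsilon}\to1.$$
2. *In case (G), and in case (B) with $\kappa<\pi^2$,*
$$\sup_{x\in\mathcal T}|f_\infty(x)-f^{\rm ntk}(x)|=O_{\mathbb P}(\varepsilon).$$
*In particular, $f_\infty\to G_\infty$ in law in $C(\mathcal T)$.*
3. *In case (B), for every $\kappa$ and every $\kappa'<\pi^2$, this supremum is $O_{\mathbb P}(\varepsilon+\sqrt n\,e^{-\kappa'/(2\varepsilon)})$.*

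*Remark 3.3.* For $\varepsilon=\kappa/\log n$, the training outputs reach size $\sqrt n/\log n$. The kernel changes by order $1/\log n$, far more than the $n^{-1/2}$ allowed in lazy training. Part 2 says that the predictions still return to within $O(1/\log n)$ of those of kernel regression.

To state optimality, take $m=d=1$, $x_1=1$ and any label. Let $\mu_1$ be any compactly supported $\iota$-invariant law. Let $\Phi_1$ be any activation as in Assumption 2 with $\Phi_1'(0)\ge0$. Let $\mu_0$ be the uniform law on the two points $(\pm1,0)$. For $\xi=(\delta,\omega,\varsigma)\in[0,1]^3$, consider the model
$$\Phi_\xi(z)=(1-\varsigma)(1+z+\delta\sin\omega z)+\varsigma\Phi_1(z),\qquad \mu_\xi=(1-\varsigma)\mu_0+\varsigma\mu_1 .$$

**Theorem 3.4.** *Fix $\kappa>\pi^2$ and a test point $x\ne1$. Draw $\xi$ uniformly from $[0,1]^3$, and train the corresponding network with $\eta\lambda_1=2+\kappa/\log n$. Then*
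$$\frac{\log|f_\infty(x)|}{\log n}\longrightarrow\frac12\Big(1-\frac{\pi^2}{\kappa}\Big)\qquad\text{in probability.}$$
*In particular, for almost every $\xi$, the predictions $f_\infty(x)$ are not tight as $n\to\infty$.*

Taking $\varsigma$ near one shows that the threshold is attained arbitrarily close to the given model $(\Phi_1,\mu_1)$, for example the sigmoid with uniform weights.

### 3.1 Sketch of the proofs

Put $h=\log(1+\varepsilon)$. After a short transient, the residual has the form $2\varepsilon\beta^{-1/2}e^\tau\mathbf e$, up to sign. Counting steps from there, we show that
$$u_k\approx(-1)^k\varepsilon\beta^{-1/2}\operatorname{sech}(\tau+kh)\,\mathbf e,\qquad \eta\lambda_{\max}(K_k)\approx2-\varepsilon\tanh(\tau+kh).$$
The same analysis bounds $E=(f_\infty(x)-f^{\rm ntk}(x))/\sqrt n$ by $O(\varepsilon^2)$. This is much weaker than the $o(n^{-1/2})$ that we need. However, Proposition B.3 proves the bound for complex initial data: $\tau$ may range almost up to the poles $\pm i\pi/2$ of sech, and the law of the neurons may be perturbed by $\varepsilon$.

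Analyticity then improves the bound in two ways. First, by Schwarz's lemma, replacing the empirical law with the symmetric population law changes $E$ by only $O(\varepsilon/\sqrt n)$. Second, one step of descent reverses the residual and shifts $\tau$ by $h$. By symmetry, $E$ is therefore essentially a function with $E_*(\tau+h)=-E_*(\tau)$. Its lowest frequency is $\pi/h$, and it is holomorphic in a strip of half-width nearly $\pi/2$. On the real line it is thus at most $e^{-(\pi^2/2-o(1))/h}$ (Proposition B.4).

For Theorem 3.4, we differentiate $E_*$ with respect to the activation at an affine one. For a monomial perturbation of high degree, the first Fourier coefficient can be evaluated by the saddle point method. Analyticity in $\xi$ transfers the resulting lower bound to most of the family.

## 4 Discussion

1. We do not identify the best constant for Gaussian outer weights. The largest weights have $a^2\asymp\log n$, and such neurons can move a distance of order one. The constant may then depend on the model.
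2. Optimality is proved for one training point and almost every member of the families above. We do not decide whether a prescribed model attains the threshold.
3. Our bounds hold in probability, whereas those of [1] hold in $\mathcal W_2$. For discrete gradient descent, moment bounds can already fail after logarithmically many steps [8].
4. We do not treat the window $\varepsilon<n^{-1/2}\log^2n$, deep networks, or activations that are not analytic. For ReLU we expect a window that shrinks as a power of $n$.

## A Gradient descent with complex initial data

**Truncation.** Put $A=1+\operatorname{ess\,sup}|a|$ in case (B), and $A=2\sqrt{\log n}$ in case (G). Let $\mu$ be the restriction of $\mu_*$ to $\{|a|\le A\}$, and let $S$ be its support. All neurons start in $S$ with probability $1-O(1/n)$.

From now on, $\Theta,c_x,\lambda_1,\mathbf e,\beta$ and $\varepsilon=\eta\lambda_1-2$ are computed with $\mu$. This changes them by $O(1/n)$, which does not affect Theorem 3.2.

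**Function space.** Write $\langle a\rangle=1+|a|$. Fix $b\in(0,1)$ so small that, for $x\in\mathcal T\cup\mathcal X$, the function $\varphi_x$ and its derivatives up to order four are holomorphic and bounded by $C\langle a\rangle$ on the complex $2b$-neighborhood of $S$.

Let $\Omega$ be the complex $b$-neighborhood of $S$. Let $\mathcal H$ be the space of holomorphic functions on $\Omega$ with finite norm $\sup_\Omega|F|/\langle a\rangle^7$. We write $\|\cdot\|$ for the dual norm, and $\|\cdot\|_-$ for the dual norm obtained with $b/2$ in place of $b$. Note that $\|\mu\|\le C$.

Call $F$ even or odd if $F\circ\iota=F$ or $F\circ\iota=-F$. Then $\mu(F)=0$ for odd $F$. Each $\varphi_x$ is odd. Since $\iota$ is a linear isometry, a full contraction of derivatives of $j$ odd functions has the parity of $j$.

**Dynamics.** An *initial datum* is a triple $(\tilde\mu,u_0,\eta)\in\mathcal H^*\times\mathbb C^m\times\mathbb C$. It generates maps $\Psi_k$ on $\Omega$, starting from $\Psi_0={\rm id}$, by
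$$\Psi_{k+1}=\Psi_k-\eta V(\Psi_k)u_k,\qquad u_k=u_0+\tilde\mu(\varphi\circ\Psi_k-\varphi),\qquad K_k=\tilde\mu\big((V^\top V)\circ\Psi_k\big).$$
This is gradient descent when $\tilde\mu$ is the empirical law of the neurons and $u_0$ is the initial residual.

Fix $x\in\mathcal T$ and put $g=\varphi_x-c_x\cdot\varphi$. Then $g$ is odd and $\mu(V^\top\nabla g)=0$. Define
$$E(\tilde\mu,u_0,\eta)=\lim_{k\to\infty}\tilde\mu(g\circ\Psi_k-g).$$
For a network that converges to zero loss,
$$f_\infty(x)-f^{\rm ntk}(x)=\sqrt n\,E. \tag{A.1}$$
When $\tilde\mu$ is a measure, restarting at step $k$ and reflecting give
$$E(\tilde\mu,u_0,\eta)=\tilde\mu(g\circ\Psi_k-g)+E\big((\Psi_k)_\#\tilde\mu,u_k,\eta\big),\qquad E(\iota_\#\tilde\mu,-u_0,\eta)=-E(\tilde\mu,u_0,\eta). \tag{A.2}$$
The second identity holds because $V(\iota\theta)=-\iota V(\theta)$. Reflection also reverses every $u_k$ and preserves every $K_k$.

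**Coordinates.** For $\tilde\mu=\mu+\nu$ with $\nu$ small, the complex symmetric matrix $K_0$ has a simple eigenvalue $\tilde\lambda$ near $\lambda_1$. Let $\tilde{\mathbf e}$ be its eigenvector near $\mathbf e$ with $\tilde{\mathbf e}\cdot\tilde{\mathbf e}=1$, and put $\Pi=I-\tilde{\mathbf e}\tilde{\mathbf e}^\top$. These depend holomorphically on $K_0$.

The datum with coordinates $(\tau,\nu,\zeta,\sigma)\in\mathbb C\times\mathcal H^*\times\mathbb C^m\times\mathbb C$ is
$$\tilde\mu=\mu+\nu,\qquad u_0=2\varepsilon\beta^{-1/2}e^\tau(\tilde{\mathbf e}+\Pi\zeta),\qquad \eta=(2+\varepsilon+\sigma)/\tilde\lambda .$$
Write $t=\operatorname{Re}\tau$. For $M\ge M_0$, we work under the conditions
$$M^{C_0}\varepsilon A^2\le1,\quad t<-M^{C_0},\quad |\operatorname{Im}\tau|<\frac\pi2-\frac1M,\quad \max\{\|\nu\|,|\zeta|,t^2|\sigma|\}<\varepsilon. \tag{A.3}$$
Here $M_0$ and $C_0$ are large constants.

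Constants $c,C$ do not depend on $n,\varepsilon,M$, the test point $x\in\mathcal T$, or the coordinates. The notation $X\lesssim Y$, or $X=O_M(Y)$, means $|X|\le M^CY$. The exponent $C_0$ is chosen larger than the finitely many such exponents whose smallness we use.

## B Auxiliary results

The results of this section are proved in Appendix E. The first shows that an alternating residual moves the neurons very little.

**Lemma B.1.** *Let $|\eta|\le C$, put $\Gamma_0=0$, and define*
$$\Gamma_k=\max_{l<k}|u_l|+\sum_{l<k-1}|u_l+u_{l+1}|+\sum_{l<k}|u_l|^2 .$$
*If $A^2\Gamma_k\le c$, then for all $l\le k$ and $\theta\in\Omega$,*
$$|\Psi_l(\theta)-\theta|\le C\langle a\rangle^2\Gamma_l\le b/2,\qquad \Big|\sum_{i<l}u_i\Big|\le\Gamma_l .$$

**Lemma B.2.** *The empirical law $\hat\mu_0$ of the initial neurons, restricted to $S$, satisfies $\mathbb E\|\hat\mu_0-\mu\|_-\le C/\sqrt n$.*

For the next statement, put
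$$\tau_k=\tau+kh,\qquad t_k=t+kh,\qquad \chi_k=\min\{e^{t_k},e^{-t_k/2}\},\qquad\vartheta=\varepsilon+1/|t|.$$
Let $k_*$ be the first index with $t_k\ge3$.

**Proposition B.3 (complex catapult).** *Under (A.3), the dynamics exist for all $k$ and converge. They satisfy $|u_k|\lesssim\varepsilon\chi_k$ and $|\Psi_k-{\rm id}|\lesssim\langle a\rangle^2\varepsilon$. Moreover:*

1. *For $k\le k_*$,*
$$u_k=(-1)^k\varepsilon\beta^{-1/2}\operatorname{sech}(\tau_k)\,\mathbf e+O_M(\varepsilon\vartheta),\qquad \eta\,\mathbf e^\top K_k\mathbf e=2-\varepsilon\tanh\tau_k+O_M(\varepsilon\vartheta).$$
2. *For $k\ge k_*$, both $|\beta^{1/2}u_k|$ and $|\eta\,\mathbf e^\top K_k\mathbf e-2+\varepsilon|$ are at most $\varepsilon/2$. Also $\eta\,\mathbf e^\top K_\infty\mathbf e=2-\varepsilon+O_M(\varepsilon\vartheta)$.*
3. *The quantities $u_k,K_k,E$ are holomorphic in the coordinates, and $|E|\lesssim\varepsilon^2$.*

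We write $E(\tau),u_k(\tau),K_k(\tau)$ for the values at $(\tau,0,0,0)$.

**Proposition B.4 (antiperiodicity).** *Suppose $M^{C_0}\varepsilon A^2\le1$. On the strip $|\operatorname{Im}\tau|<\pi/2-3/M$, the limits*
$$E_*(\tau)=\lim_{j\to\infty}E(\tau-2jh),\quad u(\tau)=\lim_{j\to\infty}u_{2j}(\tau-2jh),\quad K(\tau)=\lim_{j\to\infty}K_{2j}(\tau-2jh)$$
*exist and are holomorphic. For each $k\in\mathbb Z$,*
$$(u_{2j+k},K_{2j+k})(\tau-2jh)\to\big((-1)^ku(\tau+kh),\,K(\tau+kh)\big).$$
*The function $E_*$ has the expansion*
$$E_*(\tau)=\sum_{l\ {\rm odd}}\hat E_l\,e^{i\pi l\tau/h},\qquad |\hat E_l|\lesssim\varepsilon^2\exp\Big(-\frac{\pi|l|}{h}\Big(\frac\pi2-\frac3M\Big)\Big). \tag{B.1}$$
*If $\tau$ lies in this strip, $t<-M^{C_0}-3$, and (A.3) holds, then*
$$|E(\tau,\nu,\zeta,\sigma)-E_*(\tau)|\lesssim\varepsilon^2e^t+\varepsilon\big(\|\nu\|+|\zeta|+t^2|\sigma|\big). \tag{B.2}$$

The last result is a standard form of propagation of smallness.

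**Lemma B.5.** *Let $U\subset\mathbb C^3$ be open and connected, let $\mathcal Q\subset U$ be a compact real box, let $\mathbb D\subset U$ be compact, and let $c>0$. There are $C$ and $\alpha\in(0,1)$ such that*
$$\max_{\mathbb D}|F|\le C\sup_{\mathcal S}|F|^\alpha$$
*for every holomorphic $F$ with $|F|\le1$ on $U$ and every measurable $\mathcal S\subset\mathcal Q$ of relative measure at least $c$.*

## C Proof of Theorem 3.2

Consider the event on which all neurons start in $S$ and
$$\|\hat\mu_0-\mu\|_-\le\frac L{\sqrt n},\qquad |u_0|\le\frac L{\sqrt n},\qquad|\mathbf e\cdot u_0|\ge\frac1{L\sqrt n}.$$
By Lemma B.2, the central limit theorem and $\mathbb E\psi^2>0$, its probability is arbitrarily close to one when $L$, and then $n$, are large. We work on this event. Constants in this section may depend on $L,\kappa,M$.

**Step 1: the stable modes decay.** Put $\Lambda=I-\eta\Theta$. Its eigenvalue on $\mathbf e$ is $-(1+\varepsilon)$, and its norm on $\mathbf e^\perp$ is at most a constant $\varrho<1$. Choose $N=O(\log n)$ with $\varrho^N\le n^{-1/2}$. Then $N\varepsilon=O(1)$, so $|\Lambda^k|=O(1)$ for $k\le N$.

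Suppose $u_l=O(n^{-1/2})$ for $l\le k<N$. Then $\Gamma_{k+1}=O(N/\sqrt n)$, so Lemma B.1 applies and $K_l=\Theta+O(N/\sqrt n)$. Taylor's formula gives
$$u_{l+1}=(I-\eta K_l)u_l+O(|u_l|^2), \tag{C.1}$$
and hence $u_{k+1}=\Lambda^{k+1}u_0+O(N^2/n)$. By induction, this holds up to step $N$. It follows that
$$\sum_{l<N}|u_l+u_{l+1}|\le\sum_{l<N}|(I+\Lambda)\Lambda^lu_0|+O(N^3/n)=O(n^{-1/2}).$$
Therefore $\Gamma_N=O(n^{-1/2})$.

Let $\hat\mu_l=(\Psi_l)_\#\hat\mu_0$. For $F\in\mathcal H$,
$$(\hat\mu_l-\mu)(F)=(\hat\mu_0-\mu)(F\circ\Psi_l)+\mu(F\circ\Psi_l-F).$$
The function $F\circ\Psi_l$ is holomorphic on the $b/2$-neighborhood of $S$, which controls the first term. Cauchy's estimate and Lemma B.1 control the second. Thus $\|\hat\mu_l-\mu\|=O(n^{-1/2})$ for $l\le N$.

Now (C.1) improves to $u_{l+1}=\Lambda u_l+O(1/n)$. So $|\mathbf e\cdot u_N|\asymp n^{-1/2}$, while the component of $u_N$ in $\mathbf e^\perp$ is $O(1/n)$. Also, since $\mu(V^\top\nabla g)=0$,
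$$\hat\mu_N(g)-\hat\mu_0(g)=\sum_{l<N}\big[-\eta\,\hat\mu_l(V^\top\nabla g)\cdot u_l+O(|u_l|^2)\big]=O(N/n)=O(\varepsilon/\sqrt n). \tag{C.2}$$

**Step 2: the catapult.** Restart from $(\hat\mu_N,u_N,\eta)$, reflecting if $\mathbf e\cdot u_N<0$. Use the coordinates of Appendix A with $\varepsilon$ replaced by
$$\varepsilon'=\eta\lambda_{\max}(K_N)-2=\varepsilon(1+o(1)).$$
Then $\sigma=0$, both $\|\nu\|$ and $|\zeta|$ are $O(n^{-1/2})$, and $\tau$ is real with $e^\tau\asymp1/(\varepsilon\sqrt n)\to0$.

In case (B), condition (A.3) holds for any fixed $M\ge M_0$ and all large $n$. In case (G), fix $M=\max\{M_0,10\}$ and $\kappa_0=M^{-C_0}/5$. Then (A.3) again holds for large $n$.

Part 1 follows from Proposition B.3. Indeed $\vartheta\to0$, some $\tau_k$ is within $O(\varepsilon)$ of zero, and the loss is $O(1)$ during the first $N$ steps. Moreover $K_\infty=\Theta+O(\varepsilon)$, so $\lambda_{\max}(K_\infty)=\mathbf e^\top K_\infty\mathbf e+O(\varepsilon^2)$.

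**Step 3: the predictions.** By (A.1), (A.2), (C.2) and (B.2), uniformly in $x\in\mathcal T$,
$$f_\infty(x)-f^{\rm ntk}(x)=\pm\sqrt n\,E_*(\tau)+O(\varepsilon).$$
By (B.1) and $\log(1+\varepsilon')\le\varepsilon'$,
$$|E_*(\tau)|\le C\exp\Big(-\frac{\pi^2-6\pi/M}{2\varepsilon'}\Big).$$
Choosing $M$ large proves part 3.

Since $\sqrt n\le e^{\kappa/(2\varepsilon)}$, we have $\sqrt n\,E_*(\tau)=O(\varepsilon)$ whenever $\kappa<\pi^2-6\pi/M$. This proves the bound in part 2, in both cases.

Finally, $f_0\to G$ in law in $C(\mathcal T)$, by the central limit theorem and Kolmogorov's tightness criterion. The criterion applies because $\mathbb E|f_0(x)-f_0(x')|^p\le C_p|x-x'|^p$ for all $p\ge2$. Hence $f^{\rm ntk}$, and with it $f_\infty$, converges in law to $G_\infty$. ∎

## D Proof of Theorem 3.4

It suffices to consider $\xi\in\mathcal Q=[0,1]^2\times[0,\varsigma_0]$ for an arbitrary $\varsigma_0\in(0,1)$. Take $S=\operatorname{supp}\mu_0\cup\operatorname{supp}\mu_1$. On $\mathcal Q$ we have $\Phi_\xi'(0)\ge1-\varsigma_0$, so $\lambda_1$ and $\beta$ are bounded below. They extend holomorphically, with real parts bounded below, to a connected complex neighborhood $U$ of $\mathcal Q$.

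For $m=1$, the proofs of Propositions B.3 and B.4 use only these lower bounds, the bounds on $\varphi_x$, and the fact that $\mu$ is a finite $\iota$-invariant measure. They do not require $\mu$ or $\Phi$ to be real. Hence they apply uniformly on $U$, and $E_*(\tau;\xi)$ is holomorphic in $\xi$. It does not depend on $M$, and (B.1) gives
$$\limsup_{\varepsilon\to0}\ \varepsilon\log\sup_{\tau\in\mathbb R,\,\xi\in U}|E_*(\tau;\xi)|\le-\frac{\pi^2}2. \tag{D.1}$$

**Step 1: the affine model.** Let $\varsigma=0$, and write $\Phi(w)=z+\delta F(w)$ with $z=1+w$ and $F(w)=\sin\omega w$. The update is
$$a\mapsto a-\eta u\,(z+\delta F(w)),\qquad z\mapsto z-\eta u\,a\,(1+\delta F'(w)).$$
At $\delta=0$ we have $\lambda_1=\beta=2$ and $\eta=1+\varepsilon/2$. The two atoms of $\mu_0$ move to $(a_k^\pm,z_k^\pm)=(\pm\alpha_k^\pm,\alpha_k^\pm)$, where
$$\alpha_k^\pm=\prod_{l<k}(1\mp\eta u_l),\qquad (\alpha_k^\pm)^2=\tfrac12K_k\pm(u_k-u_0).$$

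With the limits of Proposition B.4, put $\alpha^\pm(\tau)=(K(\tau)/2\pm u(\tau))^{1/2}$ and $X_\pm=\alpha^\pm-1$. Proposition B.3 gives $|u(\tau)|\lesssim\varepsilon e^{-|\operatorname{Re}\tau|/2}$. For $\operatorname{Re}\tau\le3$, it gives
$$u(\tau)=\frac{\varepsilon\operatorname{sech}\tau}{\sqrt2}+O_M(\varepsilon^2),\qquad X_\pm(\tau)=\frac\varepsilon4\big(\pm\sqrt2\operatorname{sech}\tau-1-\tanh\tau\big)+O_M(\varepsilon^2). \tag{D.2}$$
For $\operatorname{Re}\tau\ge3$, it gives $|X_\pm|\le C\varepsilon$.

**Step 2: the derivative in $\delta$.** A dot denotes $\partial_\delta$ at $\delta=0$. Put $F^\sharp(w)=(1+w)F'(w)-F(w)$. The quantities $\Delta^\pm=z^\pm\mp a^\pm$ vanish at $\delta=0$, and
$$\dot\Delta^\pm_{k+1}=(1\pm\eta u_k)\dot\Delta_k^\pm\mp\eta u_kF^\sharp(\alpha_k^\pm-1).$$
Solving this recursion gives
$$\dot\Delta^\pm_\infty=\mp\alpha_\infty^\mp\sum_{k\ge0}\frac{\eta u_kF^\sharp(\alpha_k^\pm-1)}{\alpha^\mp_{k+1}}. \tag{D.3}$$
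The condition $u_\infty=0$ reads $\sum_\pm a_\infty^\pm\big(\pm a_\infty^\pm+\Delta_\infty^\pm+\delta F(w_\infty^\pm)\big)=-2u_0$. Differentiating it,
$$\sum_\pm\alpha^\pm_\infty\Big(2\dot a^\pm_\infty\pm\dot\Delta^\pm_\infty\pm F(\alpha_\infty^\pm-1)\Big)=-2\dot u_0 .$$

Take $\tau$ real, start the dynamics at $\tau-2jh$, and let $j\to\infty$. Then $u_0,\dot u_0\to0$, and the other derivatives stay bounded by Cauchy's estimate. Along a subsequence, $\alpha_\infty^+$ and $\alpha_\infty^-$ have a common limit $\alpha_*\in[1/2,2]$, which does not depend on $F$. Therefore
$$\tfrac12(\dot a^+_\infty+\dot a^-_\infty)=\tfrac14(\dot\Delta^-_\infty-\dot\Delta^+_\infty)+o(1).$$

Next, write
$$g=(x-c_x)\varphi+(1-x)a+\delta a\big(F(wx)-xF(w)\big).$$
The final average of $\varphi$ is $-u_0$. At $\delta=0$, the final average of any continuous odd function tends to zero. So only the middle term contributes to $\dot E_*$. Dominated convergence in (D.3) gives
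$$\dot E_*(\tau)=\frac{(1-x)\alpha_*}4\,\mathcal L_F(\tau),\qquad \mathcal L_F(\tau)=\sum_{k\in\mathbb Z}(-1)^kT_F(\tau+kh),\qquad T_F=\eta u\sum_\pm\frac{F^\sharp(X_\pm)}{\alpha^\mp(1\pm\eta u)}. \tag{D.4}$$
We use the same definitions of $T_F$ and $\mathcal L_F$ for polynomial $F$. Unfolding the sum gives
$$I_F:=\int_0^h\mathcal L_F(\tau)e^{i\pi\tau/h}\,d\tau=\int_{\mathbb R}T_F(\tau)e^{i\pi\tau/h}\,d\tau .$$

**Step 3: a saddle point.** Let $D\sim\varepsilon^{\gamma-1}$ be an even integer. Put $\ell=Dh/\pi$ and $M=8/\ell\asymp\varepsilon^{-\gamma}$. Fix $\gamma>0$ so small that $M^C\varepsilon\to0$ for all exponents $C$ used above, including $C_0$. Move the contour to the line
$$\tau=i(\pi/2-\ell)+\ell v,\qquad v\in\mathbb R .$$
On this line, $e^{i\pi\tau/h}=e^{D-\pi^2/(2h)}e^{iDv}$.

The main term of $X_\pm/\varepsilon$ in (D.2) has a simple pole at $i\pi/2$, with residue $\rho_\pm=(-1\mp i\sqrt2)/4$. Once the pole is subtracted, it is bounded for $0\le\operatorname{Im}\tau\le\pi/2$. So, with $X^0_\pm=i\varepsilon\rho_\pm/\ell$,
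$$\frac{X_\pm}{X^0_\pm}=\frac1{1+iv}+o(1), \tag{D.5}$$
uniformly for real $v$ and for complex $|v|\le1/2$.

For $F=w^{D+1}$ we have $T_F=\sum_\pm B_\pm X_\pm^D$, with holomorphic amplitudes $B_\pm=Du\,(1+o(1))$. Thus $I_F=I^++I^-$, where
$$I^\pm=\ell\,e^{D-\pi^2/(2h)}(X^0_\pm)^D\int_{\mathbb R}B_\pm\,\Big(\frac{X_\pm}{X^0_\pm}\,e^{iv}\Big)^Ddv .$$
For real $|v|\ge1/4$, (D.5) bounds the base of the power by $0.98$. That part of the integral is at most $0.98^D\varepsilon^{-C}$.

On $|v|\le1/2$, write the base as $e^{S_\pm(v)}$. Then, uniformly,
$$S_\pm(v)\to iv-\log(1+iv)=-v^2/2+O(v^3).$$
Hence $S_\pm$ has a critical point $v_\pm\to0$, with $S_\pm(v_\pm)\to0$ and $S_\pm''(v_\pm)\to-1$.

Translate the segment $[-1/4,1/4]$ by $v_\pm$. The two connecting pieces contribute at most $0.98^D\varepsilon^{-C}$, and $\operatorname{Re}S_\pm''\le-1/2$ on the translated segment. Regarded as functions of $v$, the amplitudes satisfy $B_\pm(v)/B_\pm(0)\to1/(1+iv)$ and $|B_\pm(0)|\asymp1$. Laplace's method shows that the integral equals
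$$\sqrt{2\pi/D}\;B_\pm(0)\,e^{DS_\pm(v_\pm)}(1+o(1)).$$
Since $D\log(1/\varepsilon)=o(1/\varepsilon)$, we conclude that $|I^\pm|=e^{-(\pi^2/2+o(1))/\varepsilon}$.

The terms $I^+$ and $I^-$ could cancel, so we also take $F=w^{D+3}$. This multiplies the amplitudes by $X_\pm^2(1+o(1))$. The same computation gives
$$I_{w^{D+3}}=-(\varepsilon/\ell)^2\big[(\rho_+^2+o(1))I^++(\rho_-^2+o(1))I^-\big].$$
Because $\rho_+^2\ne\rho_-^2$, there is a $j\in\{D+1,D+3\}$ with $|I_{w^j}|\ge e^{-(\pi^2/2+o(1))/\varepsilon}$. The same lower bound then holds for $|\mathcal L_{w^j}(\tau_\varepsilon)|$ at some real $\tau_\varepsilon$.

**Step 4: most parameters.** Since $j$ is odd, (D.4) shows that the coefficient of $\delta\omega^j$ in the Taylor series of $E_*(\tau_\varepsilon;\xi)$ is
$$\pm\frac{(1-x)\alpha_*}{4\,j!}\,\mathcal L_{w^j}(\tau_\varepsilon).$$
Let $\mathbb D\subset U$ be a fixed closed polydisc about $0$. By Cauchy's estimate and $\log j!=o(1/\varepsilon)$,
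$$\max_{\mathbb D}|E_*(\tau_\varepsilon;\cdot)|\ge e^{-(\pi^2/2+o(1))/\varepsilon}.$$

Divide $E_*(\tau_\varepsilon;\cdot)$ by its supremum on $U$. By (D.1), the quotient has maximum $e^{-o(1/\varepsilon)}$ on $\mathbb D$. For any $c'>0$, Lemma B.5 then shows that the set of $\xi\in\mathcal Q$ where the quotient has modulus below $e^{-c'/\varepsilon}$ has measure tending to zero. Hence $\varepsilon\log|E_*(\tau_\varepsilon;\xi)|\to-\pi^2/2$ in measure on $\mathcal Q$.

From now on $M$ is large and fixed. For real $\xi$ and $\tau$ the function $E_*$ is real, so (B.1) gives
$$E_*(\tau;\xi)=2|\hat E_1|\cos(\pi\tau/h+\arg\hat E_1)+O(e^{-\pi^2/\varepsilon}). \tag{D.6}$$
Evaluate this at $\tau_\varepsilon$, and use the upper bound (D.1). With $\varepsilon=\kappa/\log n$, we obtain
$$|\hat E_1|=n^{-\pi^2/(2\kappa)+o(1)}\quad\text{in measure on }\mathcal Q. \tag{D.7}$$

**Step 5: the finite network.** Fix $\xi$ with $\Phi_\xi(0)\ne0$. This excludes a null set and ensures Assumption 3. After a possible reflection, the initial datum of the network has coordinates
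$$\tau=\log\frac{\sqrt\beta\,|f_0(1)-y|}{2\varepsilon\sqrt n},\qquad\zeta=0,\qquad\|\nu\|+|\sigma|=O_{\mathbb P}(n^{-1/2}).$$
They satisfy (A.3) with probability tending to one. By (A.1) and (B.2),
$$f_\infty(x)=\pm\sqrt n\,E_*(\tau;\xi)+O_{\mathbb P}(\log n). \tag{D.8}$$

Consider the values of $f_0(1)-y$ with modulus in $[1/L,L]$ for which the cosine in (D.6) has modulus at most $1/\log n$. They form $O(\log n)$ deterministic intervals of total length $O(1/\log n)$. By the Berry–Esseen theorem, $f_0(1)$ is within $O(n^{-1/2})$ of a nondegenerate Gaussian in Kolmogorov distance. So these intervals have probability tending to zero.

Letting $L\to\infty$, the cosine has modulus above $1/\log n$ with probability tending to one. Now (D.6)–(D.8) and integration over $\xi$ prove the convergence. Along a subsequence it also holds conditionally on almost every $\xi$, which rules out tightness. ∎

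## E Proofs of the auxiliary results

We use the identity
$$2\sum_{l<k}T_l=T_0+T_{k-1}+\sum_{l<k-1}(T_l+T_{l+1}). \tag{E.1}$$

**Proof of Lemma B.1.** Taking $T_l=u_l$ gives the second bound. For the first, suppose the iterates before step $k$ lie within $b/2$ of $\theta$, and take $T_l=V(\Psi_l)u_l$. Then
$$T_l+T_{l+1}=V(\Psi_{l+1})(u_l+u_{l+1})-\big(V(\Psi_{l+1})-V(\Psi_l)\big)u_l .$$
This has norm at most $C\langle a\rangle|u_l+u_{l+1}|+C\langle a\rangle^2|u_l|^2$. So $|\Psi_k(\theta)-\theta|\le C\langle a\rangle^2\Gamma_k\le b/2$, and the induction continues. ∎

**Proof of Lemma B.2.** Fix $r>0$ such that polydiscs of radius $r$ centered in $S$ lie in its $b/2$-neighborhood. Partition $\mathbb R^{d+1}$ into cubes $I$ of side $r/2$. In each cube that meets $S$, choose $\theta_I\in I\cap S$. Taylor expansion at $\theta_I$ and Cauchy's estimate give
$$\|\hat\mu_0-\mu\|_-\le C\sum_I\sum_{\alpha\in\mathbb N^{d+1}}\langle a_I\rangle^7r^{-|\alpha|}\big|(\hat\mu_0-\mu)\big(\mathbf 1_I(\theta-\theta_I)^\alpha\big)\big| .$$
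The last factor has expectation at most $n^{-1/2}\mu(I)^{1/2}(r/2)^{|\alpha|}$. The series is bounded uniformly in $n$, because $\mu_*$ has moments of all orders. ∎

**Proof of Proposition B.3.** Decompose $u_k=p_k\tilde{\mathbf e}+q_k$, with $q_k=\Pi u_k$. Put
$$Q_k=\sum_{l<k}p_l^2,\qquad v_k=-\eta\sum_{l<k}u_l,\qquad Z_k=\Psi_k-{\rm id},\qquad\bar\chi_k=\min\{e^{t_k},1\}.$$
Note that $\sum_{l\le k}\chi_l\le C\bar\chi_k/\varepsilon$. We prove by induction that
$$|u_l|\le M^2\varepsilon\chi_l,\qquad |q_l|\le M^5\varepsilon|p_l|,\qquad|u_{l-1}+u_l|\le M^8\varepsilon^2\chi_l . \tag{E.2}$$
The last bound is required only for $l\ge1$. The case $l=0$ follows from (A.3). Assume (E.2) for $l\le k$.

*Step 1: motion of the neurons.* By (E.2), $\Gamma_l\lesssim\varepsilon\bar\chi_l$ for $l\le k+1$. Lemma B.1 therefore applies, and for these $l$,
$$|Z_l|\lesssim\langle a\rangle^2\varepsilon\bar\chi_l,\qquad|v_l|\lesssim\varepsilon\bar\chi_l,\qquad|Q_l|\le CM^4\varepsilon\bar\chi_l .$$
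Let $\mathrm dV[Z]$ be the derivative of $V$ at $\theta$ in the direction $Z$, and put $T_l=\mathrm dV[Z_l]u_l$. Taylor's formula gives
$$Z_k=Vv_k-\eta\sum_{l<k}T_l+O_M(\langle a\rangle^5\varepsilon^2\bar\chi_k).$$

We have $u_l=p_l\mathbf e+O_M(\varepsilon|p_l|)$ and $\mathrm dV[V\mathbf e]\mathbf e=W$. Therefore
$$T_l+T_{l+1}=\mathrm dV[Z_{l+1}](u_l+u_{l+1})-\mathrm dV[Z_{l+1}-Z_l]u_l=\eta p_l^2W+O_M(\langle a\rangle^4\varepsilon^3\chi_l).$$
The boundary terms in (E.1), and the omitted term $p_{k-1}^2W$, are $O_M(\langle a\rangle^3\varepsilon^2\bar\chi_k)$. Hence
$$Z_k=Vv_k-\tfrac12\eta^2Q_kW+O_M(\langle a\rangle^5\varepsilon^2\bar\chi_k). \tag{E.3}$$

*Step 2: averages.* Let $F$ be holomorphic on the $2b$-neighborhood of $S$, with first and second derivatives $O(\langle a\rangle^2)$. Insert (E.3) into the Taylor expansion of $F\circ\Psi_k$. The remainder is holomorphic, with norm $O_M(\varepsilon^2\bar\chi_k)$ in $\mathcal H$. Since $\|\nu\|<\varepsilon$,
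$$\tilde\mu(F\circ\Psi_k-F)=\mu(V^\top\nabla F)\cdot v_k-\tfrac12\eta^2Q_k\,\mu(W\cdot\nabla F)+O_M(\varepsilon^2\bar\chi_k).$$

For $F=g$, the first average vanishes by the choice of $c_x$, and the second by parity. Thus
$$|\tilde\mu(g\circ\Psi_k-g)|\lesssim\varepsilon^2. \tag{E.4}$$
For the entries of $V^\top V$, the first average vanishes by parity. Thus
$$\eta K_k=\eta K_0-Q_kB+O_M(\varepsilon^2\bar\chi_k),\qquad B=\tfrac12\eta^3\mu\big(W\cdot\nabla(V^\top V)\big). \tag{E.5}$$
Here $|B|\le C$. Since $\nabla(\nabla\psi\cdot\nabla\psi)=2W$, we also have $\mathbf e^\top B\mathbf e=\beta+O(\varepsilon)$.

*Step 3: the residual.* Taylor's formula over one step gives
$$u_{k+1}=(I-\eta K_k)u_k+\tfrac12\eta^2\tilde\mu\big((\nabla^2\varphi[Vu_k,Vu_k])\circ\Psi_k\big)+O(|u_k|^3).$$
The coefficients of the quadratic form are odd functions with gradients $O(\langle a\rangle^3)$. After composition with $\Psi_k$, their averages under $\tilde\mu$ are therefore $O_M(\varepsilon)$. By (E.5),
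$$u_{k+1}=(I-\eta K_0+Q_kB)u_k+O_M(\varepsilon^2\bar\chi_k|u_k|).$$
Put $s_k=\varepsilon-\beta Q_k$. Projecting on $\tilde{\mathbf e}$ gives
$$p_{k+1}=-(1+s_k+r_k)p_k,\qquad s_{k+1}=s_k-\beta p_k^2,\qquad r_k=\sigma+O_M(\varepsilon^2\bar\chi_k). \tag{E.6}$$

By Assumption 3 and continuity, $|(I-\eta K_0)\Pi|\le\varrho$ for a constant $\varrho<1$. Hence, for $M_0$ large,
$$|q_{k+1}|\le(\varrho M^5+CM^4)\varepsilon|p_k|\le M^5\varepsilon|p_{k+1}|.$$
It follows that $|u_k+u_{k+1}|\le CM^5\varepsilon|p_k|\le M^8\varepsilon^2\chi_{k+1}$. Only the first bound in (E.2) remains to be proved.

*Step 4: the spike.* The recursion (E.6) holds at every index up to $k$. Put $P_l=\beta p_l^2$ and $J_l=s_l^2+P_l-\varepsilon^2$. Then $J_0=4\varepsilon^2e^{2\tau}$, and
$$J_{l+1}-J_l=P_l\big(P_l+2r_l+(s_l+r_l)^2\big).$$
Define $\mathfrak r_l=\varepsilon^2\bar\chi_l+|\sigma|+\varepsilon e^{2t}$. Summing the last identity gives, for $l\le k+1$,
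$$|J_l|\lesssim\varepsilon\,\mathfrak r_l\lesssim\varepsilon^2\vartheta. \tag{E.7}$$
Since $k_*\le C|t|/\varepsilon$ and $|\sigma|<\varepsilon/t^2$, we also have $\sum_{l\le k_*}\mathfrak r_l\le C\vartheta$.

We claim that, for $l\le\min\{k+1,k_*\}$,
$$s_l=-\varepsilon\tanh\tau_l+O_M(\varepsilon\vartheta),\qquad(-1)^l\beta^{1/2}p_l=\varepsilon\operatorname{sech}(\tau_l)\,(1+O_M(\vartheta)). \tag{E.8}$$
In this range $|1-\tanh\tau_l|\ge2/(1+e^8)$. So, when proving (E.8) by induction on $l$, we may assume $|\varepsilon+s_i|\ge c\varepsilon$ for all $i\le l$. For $i=l$ this uses $|s_l-s_{l-1}|\lesssim\varepsilon^2$.

Define $Y_i=(-1)^i\beta^{1/2}p_i/(\varepsilon+s_i)$, so that $Y_0=e^\tau$. By (E.6),
$$\frac{Y_{i+1}}{Y_i}=\frac{1+s_i+r_i}{1-(\varepsilon-s_i)-J_i/(\varepsilon+s_i)}=(1+\varepsilon)\big(1+O_M(\mathfrak r_i)\big).$$
The last equality uses $1+s_i=(1+\varepsilon)(1-\varepsilon+s_i)+\varepsilon(\varepsilon-s_i)$ and $|\varepsilon-s_i|\lesssim\varepsilon\bar\chi_i$. Multiplying these ratios gives $Y_l=e^{\tau_l}(1+O_M(\vartheta))$.

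The definition of $J_l$ can be rewritten as
$$(1+Y_l^2)s_l=\varepsilon(1-Y_l^2)+\frac{J_l}{\varepsilon+s_l}.$$
Since $|1+e^{2\tau_l}|\ge c/M$, this gives the first part of (E.8). The second follows from $e^{\tau}(1-\tanh\tau)=\operatorname{sech}\tau$. Finally, $|\operatorname{sech}\tau_l|\le CMe^{-|t_l|}$, so $|u_l|\le CM\varepsilon\chi_l$.

*Step 5: the decay.* Suppose $k\ge k_*$. At $l=k_*$, (E.8) gives $|s_l+\varepsilon|\le0.01\varepsilon$ and $|P_l|\le0.011\varepsilon^2$.

As long as $|s_l+\varepsilon|\le0.1\varepsilon$, (E.6) gives $|p_{l+1}|\le(1-0.8\varepsilon)|p_l|$. The total later variation of $s_l$ is then at most $0.011\varepsilon^2/(0.8\varepsilon)<0.02\varepsilon$, so the condition persists. Thus $|u_l|\le C\varepsilon\chi_l$ for $k_*\le l\le k+1$. This completes the induction for (E.2).

*Step 6: conclusion.* Since $\sum_k|u_k|<\infty$, the maps $\Psi_k$ converge uniformly on $\Omega$. First-order perturbation theory gives $\mathbf e^\top K_0\mathbf e=\tilde\lambda+O(\varepsilon^2)$. So (E.5) yields
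$$\eta\,\mathbf e^\top K_k\mathbf e=2+s_k+O_M(\varepsilon\vartheta).$$
Moreover $s_\infty^2=\varepsilon^2+J_\infty$, so $s_\infty=-\varepsilon+O_M(\varepsilon\vartheta)$ by (E.7) and Step 5. Together with (E.8) and Step 5, this proves parts 1 and 2.

Every finite iterate is holomorphic in the coordinates, and the convergence is locally uniform. Part 3 follows from (E.4). ∎

**Proof of Proposition B.4.** Apply Schwarz's lemma to $z\mapsto E(\tau,z\nu,z\zeta,z\sigma)-E(\tau)$ on the largest disc allowed by (A.3). Proposition B.3 gives
$$|E(\tau,\nu,\zeta,\sigma)-E(\tau)|\lesssim\varepsilon\big(\|\nu\|+|\zeta|+t^2|\sigma|\big). \tag{E.9}$$

Now start at $(\tau,0,0,0)$, with $t<-M^{C_0}-1$ and $|\operatorname{Im}\tau|<\pi/2-2/M$. Then $u_0=p_0\mathbf e$ with $|p_0|\le C\varepsilon e^t$. Take one step, and put $\mu'=(\Psi_1)_\#\mu$. Taylor's formula, parity and $\mu(V^\top\nabla g)=0$ give
$$\|\mu'-\mu\|\le C|p_0|,\qquad |K_1-\Theta|+|u_1+(1+\varepsilon)u_0|+|\mu'(g)-\mu(g)|\le C|p_0|^2 .$$
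Therefore the reflected datum $(\iota_\#\mu',-u_1,\eta)$ has coordinates
$$\big(\tau+h+O(|p_0|),\ O(|p_0|),\ O(|p_0|),\ O(|p_0|^2)\big),$$
and these satisfy (A.3). By (A.2), (E.9) and Cauchy's estimate in $\tau$,
$$H(\tau):=E(\tau)+E(\tau+h)=O_M(\varepsilon^2e^t). \tag{E.10}$$

Apply Cauchy's estimate to $H$. For $t<-M^{C_0}-3$ and $|\operatorname{Im}\tau|<\pi/2-3/M$, it gives
$$E(\tau)-E(\tau-2h)=H(\tau-h)-H(\tau-2h)=O_M(h\varepsilon^2e^t).$$
Summing along $\tau-2jh$ shows that $E_*$ exists and that $|E(\tau)-E_*(\tau)|\lesssim\varepsilon^2e^t$. With (E.9), this proves (B.2).

By (E.10), $E_*(\tau+h)=-E_*(\tau)$, so only odd Fourier modes occur. Also $|E_*|\lesssim\varepsilon^2$ on the whole strip. Shifting the contour in the formula for $\hat E_l$ gives (B.1).

The same one-step comparison applies to the bounded holomorphic functions $u_k$ and $K_k$. Uniformly in $k$, it gives
$$u_{k+1}(\tau)=-u_k(\tau+h)+O_M(e^t),\qquad K_{k+1}(\tau)=K_k(\tau+h)+O_M(e^t).$$
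For fixed $\varepsilon$, these errors are summable along $\tau-2jh$. This proves the remaining claims. ∎

**Proof of Lemma B.5.** Divide $\mathcal Q$ into translates of $r\mathcal Q$, where $1/r$ is a large integer. In one such box $I$, the set $\mathcal S$ has relative measure at least $c$.

The Remez inequality of [21] states that, for a convex body $I\subset\mathbb R^3$ and a measurable subset of relative measure at least $c$, the supremum on $I$ of the modulus of a real polynomial of degree $D$ is at most $(12/c)^D$ times its supremum on the subset. Apply it to real and imaginary parts, and then use Bernstein's bound on the growth of a polynomial outside an interval, in each variable. Let $\mathbb D_r$ be the polydisc of radius $r$ about the center of $I$. We obtain
$$\sup_{\mathbb D_r}|P|\le 2C_1^D\sup_{\mathcal S\cap I}|P|$$
for every complex polynomial $P$ of degree at most $D$. By scaling, $C_1\ge1$ does not depend on $r$.

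The Taylor polynomial of $F$ of degree $D$ approximates $F$ on $\mathbb D_r$ within $C(Cr)^D$. Fix $r$ so small that $C_1Cr\le1/2$. Then
$$\sup_{\mathbb D_r}|F|\le C\Big(C_1^D\sup_{\mathcal S}|F|+2^{-D}\Big)\qquad\text{for all }D.$$
Optimizing over $D$ proves the claim with $\mathbb D_r$ in place of $\mathbb D$. Hadamard's three-circles theorem, applied on complex lines in a finite chain of balls in $U$, extends it to $\mathbb D$. ∎
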